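# Learning the Optimal Strategy to Commit To by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford, Conitzer, and Munagala showed that, in a $d\times k$ game, the leader can learn with high probability the hyperplanes between best-response regions of relative volume at least $1/F$, using $O(Fk\log k+dk^2L)$ samples and $O(k^2)$ linear programs. They assume non-degenerate payoffs, and that an exact binary search costs $O(L)$ samples. We give a simpler proof, which has no procedure for reconstructing a hyperplane. Each binary search yields a new linear equation on the follower's $dk$ payoffs, so there are fewer than $dk$ searches. Under the same assumptions, this improves the sample bound to $O(F\log k+dkL)$. For $B$-bit integer payoffs, we also obtain the original bound without the assumption on binary search, with $L=O(B+\log(dk))$.

## 1 Introduction

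In a Stackelberg game, a leader announces a mixed strategy and a follower plays a best response. The leader's strategies fall into convex regions, one for each response. If she knows these regions, she can compute an optimal commitment by linear programming [4]. If she does not know the follower's payoffs, she can try to learn the regions by announcing strategies and watching what he does.

Letchford, Conitzer, and Munagala [7] introduced this learning problem. Their main result on it (their Theorem 1) is that polynomially many samples suffice for regions that are not too small. Their algorithm keeps an overestimate of each region. When two overestimates overlap, it finds a point on an undiscovered hyperplane. A second procedure then reconstructs that hyperplane: it places a tiny random simplex around the point, classifies its vertices, and searches along $d$ of its edges.

This second procedure is the delicate part of the proof. The tiny simplex must fit inside the strategy space, meet exactly two regions, and yield independent points. Peng et al. [9] reuse the procedure, in an algorithm that copes with much smaller regions at an exponential cost that they show is unavoidable. Bacchiocchi et al. [1] observe that it fails at a point where three regions meet, or on the boundary of the strategy space. They also observe that the cost of a binary search depends on the bit length of its endpoints. They give a more elaborate local reconstruction, within an algorithm that needs no volume assumption and is polynomial when $d$ or $k$ is fixed. That algorithm has since been applied to Bayesian games [3]. Approximate versions of the problem are studied in [2, 5].

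We show that local reconstruction can be left out. A strategy at which the follower is indifferent between two actions gives a linear equation on his payoff matrix. If we search toward a *random* point of the overlap, then this equation is almost surely independent of all earlier ones (Lemma 1). Since there are only $dk$ unknowns, the overlaps disappear after fewer than $dk$ searches. It does not matter which hyperplane a search reaches, or how many regions meet there.

The initial random sampling, the overestimates, and the search from a known point toward an overlap all come from [7]. Recovering a linear classifier by line searches appears in the work of Lowd and Meek [8], and Tramèr et al. [11] recover multiclass models by solving equations obtained from reported confidence values. Lauffer et al. [6] maintain a set of follower utilities consistent with the observed responses, and measuring a learner's progress by the dimension of a subspace is a standard device. What we add is the observation that the overlap search alone makes this dimension fall in every round.

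Section 2 fixes notation and states the result of [7]. Section 3 contains the whole proof, in the model of [7]. Appendix A, on which that proof does not depend, removes the model's assumption about binary search when payoffs are integers.

## 2 Preliminaries

### 2.1 Notation and definitions

The leader has $d\ge2$ actions, and her mixed strategies form the simplex $\Delta\subset\mathbb R^d$. Volumes, balls, and open sets are taken relative to $\Delta$, whose volume is normalized to $1$. For any nonzero $w\in\mathbb R^d$, the set $\{x\in\Delta:w\cdot x=0\}$ has volume zero.

The follower has $k\ge2$ actions and an unknown payoff matrix $u\in\mathbb R^{d\times k}$. For any $d\times k$ matrix $v$, we write $v_a$ for the column of action $a$, and $v_{ab}=v_a-v_b$. To *sample* $x\in\Delta$ is to observe an action $a$ that maximizes $u_a\cdot x$. For the purposes of learning, ties may be broken arbitrarily.

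The *region* of $a$ is
$$R_a=\{x\in\Delta: u_{ab}\cdot x\ge0\text{ for all }b\ne a\}.$$
Let $R_a^\circ$ be the part where all these inequalities are strict. If $R_a^\circ$ is nonempty, its closure is $R_a$.

For $u_a\ne u_b$, let $H_{ab}=\{x\in\mathbb R^d:u_{ab}\cdot x=0\}$. Two regions $R_a$ and $R_b$ of positive volume are *adjacent* if $R_a\cap R_b$ has dimension $d-2$. In that case $R_a\cap R_b$ spans $H_{ab}$, which we call their *separating hyperplane*.

### 2.2 Known results and techniques

Fix $\epsilon\in(0,1]$ and let $F=1/\epsilon$. A region is *large* if its volume is at least $\epsilon$. Theorem 1 of [7] says that the hyperplanes separating large regions can be found, with probability $1-k^{-\gamma}$ for any constant $\gamma$, from $O(Fk\log k+dk^2L)$ samples and $O(k^2)$ linear programs. It assumes that no two separating hyperplanes coincide, and that an exact binary search takes $O(L)$ samples, where $L$ is a precision parameter. Small regions are either disregarded or assumed not to exist. We cover both conventions.

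Once all regions are known, and if ties are broken in the leader's favor, she obtains an optimal commitment by maximizing her payoff over each region and taking the best result [4].

### 2.3 A small example

Let $u$ be the $3\times3$ identity matrix, as in Figure 2 of [7], and consider the matrices $v$ that agree with some observed ties.

- Ties between actions 1 and 2 at $(\frac12,\frac12,0)$ and $(\frac25,\frac25,\frac15)$ force $v_{12}=\alpha(1,-1,0)$ for some $\alpha$.
- Ties between actions 2 and 3 at $(0,\frac12,\frac12)$ and $(\frac15,\frac25,\frac25)$ force $v_{23}=\beta(0,1,-1)$ for some $\beta$.
- Since $v_{13}=v_{12}+v_{23}$, one tie between actions 1 and 3 at $(\frac12,0,\frac12)$ now forces $\alpha=\beta$, and this determines $H_{13}$.

The ties can arrive in any order and need not be close together. Also, a tie on one hyperplane can carry information about another, which is why we will save a factor of $k$.

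## 3 Learning Stackelberg strategies

We use two assumptions.

- **(A1)** Actions with nonempty regions have distinct payoff columns. This is all that we need of the non-degeneracy assumed in [7].
- **(A2)** Binary search is exact and costs $O(L)$ samples. That is, given $q\in R_a^\circ$ and a point $p$ at which the response was not $a$, it returns a point $z$ of the segment $[q,p]$ and an action $c\ne a$ with $u_{ac}\cdot z=0$. This is the precision assumption of [7], where it is likewise applied to randomly drawn segments.

The algorithm first collects a set $S$ of actions, with a point $q_a\in R_a^\circ$ for each $a\in S$. It then maintains the linear space $K$ of all matrices that satisfy the ties found so far. In particular, $u\in K$ at all times.

For $a\in S$ and any action $c\ne a$, the space
$$K_{ac}=\{v_{ac}:v\in K\}\subseteq\mathbb R^d$$
contains the nonzero vector $u_{ac}$. Call the pair $\{a,c\}$ *known* if $\dim K_{ac}=1$. The leader then has $u_{ac}$ up to a positive factor, because $u_{ac}\cdot q_a>0$ fixes the sign. So she can compute the overestimate
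$$P_a=\{x\in\Delta: u_{ac}\cdot x>0\text{ for all }c\text{ such that }\{a,c\}\text{ is known}\}.$$
This set is open and convex, and it contains $R_a^\circ$. As $K$ shrinks, known pairs stay known, so $P_a$ can only shrink.

The algorithm takes a failure probability $\delta\in(0,1)$.

> **COLLECT TIES**
>
> 1. Sample $n=\lceil F\ln(k/\delta)\rceil$ independent uniform points of $\Delta$. Let $S$ be the set of responses. For each $a\in S$, keep a point $q_a$ that produced it.
> 2. Set $K=\mathbb R^{d\times k}$.
> 3. For each pair of distinct $a,b\in S$, repeat the following round while $P_a\cap P_b\neq\emptyset$:
>    - (a) Sample a uniform point $p$ of a ball inside $P_a\cap P_b$. Exchange the names $a$ and $b$ if necessary, so that the response is not $a$.
>    - (b) Binary-search $[q_a,p]$ for a point $z$ and an action $c\neq a$ with $u_{ac}\cdot z=0$.
>    - (c) Replace $K$ by $\{v\in K: v_{ac}\cdot z=0\}$.

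By (A1), the points with more than one best response have volume zero. Hence, almost surely, $q_a\in R_a^\circ$ for all $a\in S$, and we assume this from now on.

**Lemma 1.** *Almost surely, every round lowers the dimension of $K$.*

*Proof.* Consider the moment before $p$ is drawn. For every $a\in S$ and every unknown pair $\{a,c\}$, we have $\dim K_{ac}\ge2$. So we can fix a nonzero $w^{a,c}\in K_{ac}$ orthogonal to $q_a$. Almost surely, $p$ is orthogonal to none of these finitely many vectors.

Now let the round produce $a$, $c$, and $z=(1-t)q_a+tp$, with $u_{ac}\cdot z=0$. We have $t>0$ because $u_{ac}\cdot q_a>0$. By convexity $z\in P_a$, so the pair $\{a,c\}$ is not yet known. Therefore $w^{a,c}$ is defined, and
$$w^{a,c}\cdot z=t\,(w^{a,c}\cdot p)\ne0 .$$
Since $w^{a,c}=v_{ac}$ for some $v\in K$, Step 3(c) removes this $v$ from $K$. ∎

**Lemma 2.** *Suppose that the sets $P_a$, for $a\in S$, are pairwise disjoint. If $a,b\in S$ have adjacent regions, then $H_{ab}$ is one of the hyperplanes defining $P_a$. If the regions of the actions in $S$ cover $\Delta$, then $R_a$ is the closure of $P_a$ for every $a\in S$.*

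*Proof.* For distinct $a,b\in S$, the open set $P_a$ misses $R_b^\circ\subseteq P_b$, so it misses the closure $R_b$. Thus every point of $R_a\cap R_b$ lies in $R_a\setminus P_a$, and hence on a hyperplane defining $P_a$. A nonempty convex set covered by finitely many hyperplanes lies in one of them. If the regions are adjacent, that hyperplane is the span of $R_a\cap R_b$, which is $H_{ab}$.

If the regions of the actions in $S$ cover $\Delta$, then $P_a$, which misses all the other regions of $S$, satisfies $R_a^\circ\subseteq P_a\subseteq R_a$. Taking closures gives the second claim. ∎

**Theorem 1.** *Assume (A1) and (A2). With probability at least $1-\delta$, COLLECT TIES finds the separating hyperplane of every two adjacent large regions. If every nonempty region is large, it finds all the regions exactly. It uses*
$$O\big(F\log(k/\delta)+dkL\big)$$
*samples, fewer than $k^2$ linear programs, and polynomially many further arithmetic operations.*

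*Proof.* Step 1 misses some large region with probability at most $k(1-\epsilon)^n\le\delta$. The space $K$ starts with dimension $dk$ and always contains $u\ne0$. By Lemma 1, there are therefore fewer than $dk$ rounds, and each uses $O(L)$ samples. Overestimates only shrink, so at the end they are pairwise disjoint, and Lemma 2 gives correctness.

To test for an overlap and find a ball inside it, maximize $s$ subject to $\sum_i x_i=1$, $x_i\ge s$ for all $i$, and $w\cdot x\ge s\|w\|_1$ for each normal $w$ defining $P_a$ or $P_b$. The optimum is positive exactly when $P_a\cap P_b\ne\emptyset$, and then the open ball of radius $s$ around $x$ lies in $P_a\cap P_b$. We reuse the answer until Step 3 moves to another pair or some pair becomes known. This requires at most $2\binom k2<k^2$ linear programs. The spaces $K$ and $K_{ac}$ are maintained by Gaussian elimination. ∎

With $\delta=k^{-\gamma}$, the number of samples is $O(F\log k+dkL)$. This implies Theorem 1 of [7], and improves each term of its sample bound by a factor of $k$.

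## 4 Conclusion

The learning theorem of Letchford, Conitzer, and Munagala follows from a dimension count. As long as two overestimates overlap, one binary search gives a new linear equation on the follower's payoffs. The argument never examines the neighborhood of a boundary point, so the degenerate configurations identified in [1] need no separate treatment.

The improved term $dkL$ is proved under the binary-search assumption of [7]. When payoffs are integers and every bisection is counted, Appendix A gives the original term $dk^2L$. We have not tried to optimize that bound.

## APPENDIX

## A Finite precision

Assumption (A2) ignores the bit length of the endpoints of a search, an issue raised in [1]. Here we drop that assumption and use only rational strategies.

**Theorem 2.** *Assume (A1), and suppose that the follower's payoffs are integers in $[0,2^B)$ for a known $B$. Let $L=B+\lceil\log_2(dk/\delta)\rceil$. Then COLLECT TIES can be implemented so that, with probability at least $1-3\delta$, it finds the hyperplanes and regions described in Theorem 1 using $O(F\log(k/\delta)+dk^2L)$ samples, fewer than $k^2$ linear programs, and time polynomial in $d$, $k$, $L$, and $F$.*

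*Proof.* Let a nonzero vector $x\ge0$ stand for the strategy $x/\|x\|_1$. Ties, regions, and overestimates are defined by homogeneous conditions, so Lemmas 1 and 2 are unaffected. Each $u_{ab}$ is an integer vector with entries smaller than $2^B$ in absolute value.

**Step 1.** A uniform $x\in\Delta$ is the vector of gaps that $d-1$ independent uniform points cut from $[0,1]$. Let $M$ be the least power of two that is at least $nk^2d^22^B/\delta$. Round the cut points down to multiples of $1/M$, so that only $\log_2M$ random bits of each are needed, and multiply the gaps by $M$. This gives an integer vector $q\ge0$ with $\|q-Mx\|_\infty\le1$. We sample $q$ in place of $x$.

Let $\eta=d2^B/M<1$ and let $w=u_{ab}\ne0$. If $|w\cdot x|>\eta$, then $w\cdot q$ is nonzero and has the sign of $w\cdot x$. We claim that
$$\Pr\big[\,|w\cdot x|\le\eta\,\big]\le2d\eta .$$
If all entries of $w$ are equal, then $|w\cdot x|\ge1$ and the probability is zero. Otherwise, choose $i,j$ with $|w_i-w_j|\ge1$, and eliminate the coordinate $x_j$. The simplex now has Lebesgue measure $1/(d-1)!$, and its projection along $x_i$ has measure $1/(d-2)!$. On each fiber of the projection, the event confines $x_i$ to an interval of length at most $2\eta$. The claim follows.

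Take a union bound over the $n$ samples and the $\binom k2$ pairs. Except with probability $nk^2d\eta\le\delta$, every $q$ has a unique best response, equal to that of the corresponding $x$. As before, the points $x$ miss a large region with probability at most $\delta$.

**Step 3(a).** Scale each of the at most $2k$ normals $w$ defining $P_a$ and $P_b$ by a positive factor so that its entries are coprime integers. The corresponding difference of columns of $u$ is an integer multiple of $w$, so $\|w\|_\infty<2^B$. The two overestimates overlap exactly when the system
$$y\ge0,\qquad w\cdot y\ge1\ \text{ for all these } w$$
is feasible. We use this as our linear program, and reuse its answer as in Theorem 1.

The nonzero coordinates of a basic feasible solution solve a nonsingular square subsystem of order at most $2k$. Multiply the solution by the absolute value of that subsystem's determinant. By Cramer's rule, we obtain an integer solution $y$ with entries at most $(2k)!\,2^{2kB}=2^{O(kL)}$. (If there are no normals, take $y=0$.)

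Let $J=\lceil2dk^2/\delta\rceil$. In each round, draw $r$ uniformly from $\{1,\dots,J\}^d$ and sample
$$p=d\,2^BJ\,y+r.$$
Since $|w\cdot r|<d2^BJ$ for each normal $w$, this point lies in the overlap. Any fixed nonzero vector is orthogonal to $p$ with probability at most $1/J$: choose a coordinate where the vector is nonzero, and condition on the other coordinates of $r$. In a given round, the proof of Lemma 1 needs this non-orthogonality only for the at most $2k$ vectors $w^{a,c}$ and $w^{b,c}$. So, except with probability $dk\cdot2k/J\le\delta$, every round lowers $\dim K$, and there are fewer than $dk$ rounds.

**Step 3(b).** The endpoints $q_a$ and $p$ are nonnegative integer vectors. Let $N=2^{O(kL+\log F)}$ be their largest entry, and put $x(t)=(1-t)q_a+tp$ and $D=d2^BN$. Bisect $[0,1]$, keeping an interval $[\ell,h]$ such that the response at $x(\ell)$ is $a$ and the response at $x(h)$ is not. Stop when $h-\ell<D^{-2}$, and let $c$ be the response at $x(h)$.

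The affine function $f(t)=u_{ac}\cdot x(t)$ satisfies $f(0)>0$ and $f(\ell)\ge0\ge f(h)$. So its unique root
$$t^*=\frac{u_{ac}\cdot q_a}{u_{ac}\cdot(q_a-p)}$$
lies in $[\ell,h]$, and it has denominator at most $D$. Distinct fractions with such denominators differ by at least $D^{-2}$. Hence $t^*$ is the only one in the interval, and continued fractions recover it. We return $z=x(t^*)$ and $c$, having used $O(\log D)=O(kL+\log F)$ samples.

**Total.** The failure probabilities sum to at most $3\delta$, and the number of samples is $n+O(dk^2L+dk\log F)$. Since $\ln F\le\ln(dk)+F/(dk)$, we have $dk\log F=O(dkL+F)$, which gives the stated bound. All equations and linear programs have coefficients of polynomial bit length. Gaussian elimination, finding a basic feasible solution, and continued-fraction recovery therefore take polynomial time [10]. ∎
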